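# Recovering approximation-stable hierarchies: a square-root threshold and an optimal number of distance calculations

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Zheng *et al.* (2019) state that a hierarchy on $N$ points whose splits are approximation stable can be recovered approximately from $O((k+\log N)N\log N)$ distances. Their analysis leaves open how mistakes at one split affect the splits below it.

**Results:** We consider metric data whose true hierarchy has at most $k$ children per split and at most $m$ points per leaf. Each split has the $(1+\alpha,\epsilon)$-property for $k$-median, involves at least $1/\epsilon$ points, and gives every child at least a fraction $\beta\ge3\epsilon$ of them. Put $\gamma=(4+51/\alpha)\epsilon$. We give an algorithm that uses $O(kN\log_kN)$ distances and succeeds with probability $1-1/N$. If $\beta\ge\sqrt\gamma$, its output contains every true cluster up to $2\gamma m/\beta^2\le2m$ points, whatever the depth. It also contains exactly every cluster above a size that depends only on $m$ and $\beta$. For smaller $\beta$ the error is at most $2\gamma N/\beta$. The threshold is tight up to a constant: if $\gamma\le1$ and $\beta\le\sqrt\gamma/100$, an error linear in $N$ is unavoidable. We also prove a matching lower bound on the number of distances, for $\beta\le1/(3k)$ and leaves of at least logarithmic size.

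## 1 Introduction

Comparing two biological sequences is expensive, so a clustering method for large datasets can inspect only a small part of the distance matrix. One would like to know when that part determines the true hierarchy.

For a single split the question is well understood. Balcan *et al.* (2013) introduced the $(1+\alpha,\epsilon)$-property, which requires every near-optimal $k$-median solution to be close to the target. Voevodski *et al.* (2012) showed that $O(k+\log(1/\delta))$ landmarks then give an $\epsilon$-close clustering with probability $1-\delta$, provided that each cluster holds a fraction $\gamma=(4+51/\alpha)\epsilon$ of the data.

For hierarchies, most results use other models. A noiseless tree of degree $k$ can be learned from $O(kN\log_kN)$ queries (Brodal *et al.*, 2001), which is optimal even with randomization (Bastide and Groenland, 2023). Under random noise, Eriksson *et al.* (2011) and Krishnamurthy *et al.* (2012) recover the clusters of size $\Omega(\log N)$ in a balanced hierarchy from $O(N\log^2N)$ similarities. Balcan *et al.* (2014) tolerate adversarial outliers, but take a bound on their number as an assumption.

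The closest work is Theorem 1 of Zheng *et al.* (2019), who apply landmark selection recursively. They assume the conditions of Voevodski *et al.* at each split. They claim an $\epsilon$-close hierarchy from $O(sN\log N)$ distances, with $s=\Theta(k+\log N)$ landmarks per split and a success probability stated as $1-O(1)$. Their proof takes the depth to be $\log N$. It also analyzes each split on the true parent cluster, although the algorithm has only an approximation of that cluster.

In this paper we correct and strengthen that theorem. We measure error by the number of points in which the worst true cluster differs from its best match in the output. Under the assumptions listed in the abstract, we prove the following.

1. **Accuracy.** If each child holds a fraction $\beta\ge\sqrt\gamma$ of its parent, the error is bounded independently of $N$ and of the depth, and all sufficiently large clusters are found exactly. The reason is that stability of the lower splits limits the outliers of the upper ones.
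2. **Efficiency.** $O(kN\log_kN)$ distances suffice, with no dependence on the depth. For fixed $k$ this saves a factor $\log N$. The bound is optimal in the range given in Theorem 3.
3. **Necessity.** The condition $\beta\ge\sqrt\gamma$ is stronger than the earlier condition $\beta\ge\gamma$, and this cannot be avoided. At $\beta=\gamma$, for fixed $\alpha$ and small $\epsilon$, every algorithm can be forced to err on a fraction of the data that does not shrink with $\epsilon$. Zheng *et al.* do not define closeness for hierarchies. Their claim fails under any definition that puts each true cluster within $O(\epsilon N)$ points of an output cluster.

## 2 Methods

### 2.1 Overview

The algorithm has two phases. The *cutting phase* decides which distances to compute. It repeatedly cuts the data around random landmarks, at radii where few points lie. A cut may pass through a true cluster, but only when the landmark is already close to that cluster. The *linking phase* builds the hierarchy from the recorded distances.

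Grouping points around a random pivot is a known technique (Emamjomeh-Zadeh and Kempe, 2018; Cohen-Addad *et al.*, 2019). Our linking phase is the ball-merging step of Voevodski *et al.* (2012) run over all radii, and is related to robust single linkage (Chaudhuri and Dasgupta, 2010). As in Balcan *et al.* (2008), the output may contain further clusters besides the true ones.

### 2.2 Landmark Cutting and Linking

**Algorithm 1.** The input is a metric space $(\mathcal D,d)$ with $N$ points, a tolerance $E\ge1$ and a number of rounds $t$.

*Cutting phase.* Start with the single piece $\mathcal D$. In each of $t$ rounds, process every piece $X$ with $|X|>E$ as follows.

1. Draw a landmark $\ell\in X$ uniformly at random, compute $d(\ell,x)$ for all $x\in X$, and store the *record* $(\ell,X)$.
2. Call $R>0$ a *gap* if at most $E$ points $x\in X$ satisfy $R/2<d(\ell,x)\le2R$.
3. Cut $X$ at all gaps. Two points with $d(\ell,x)\le d(\ell,y)$ stay in the same piece unless some gap satisfies $d(\ell,x)\le R<d(\ell,y)$.

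*Linking phase.* For $\lambda\ge0$, the *ball* of a record $(\ell,X)$ is $\{x\in X:d(\ell,x)\le\lambda\}$. It is *heavy* if it has more than $E$ points. Let $\Pi_\lambda$ be the finest partition of $\mathcal D$ in which each heavy ball lies inside one block. Output the family $\widehat{\mathcal T}$ consisting of $\mathcal D$ and the blocks of all the $\Pi_\lambda$.

The partitions become coarser as $\lambda$ grows, and $\Pi_0$ consists of singletons. Hence $\widehat{\mathcal T}$ is a hierarchy. The pieces of one round are disjoint and can be processed in parallel. At most $tN$ distances are computed in total.

### 2.3 Parameters

Theorem 1 specifies $E$. For a failure probability $\delta\in(0,1)$ and $E\le N/2$, we set
$$g=\sqrt k,\qquad J=\lceil\log_g(N/E)\rceil,\qquad L=\ln\frac N{E\delta},$$
$$t_1=\lceil4g(J+4L)\rceil,\qquad t_2=\lceil4(kJ+4L)\rceil,\qquad t=t_1+t_2.$$
Since $\sqrt k\ln k\le k$, we have
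$$t=O\Big(k+k\log_k\frac N{E\delta}\Big).\tag{1}$$

## 3 Theoretical Analysis

A *hierarchy* on $\mathcal D$ is a rooted tree of nonempty sets, called clusters. Its root is $\mathcal D$, and each internal cluster is partitioned by its two or more children. The *cost* of a partition is $\sum_P\min_{c\in P}\sum_{x\in P}d(x,c)$, summed over its parts $P$. The minimizing points are its *centers*.

**Definition 1.** A split of $A$ into $k'$ parts has the *$(1+\alpha,\epsilon)$-property* if every partition of $A$ into $k'$ parts whose cost is at most $1+\alpha$ times the optimum disagrees with it on at most $\epsilon|A|$ points, under the best matching of parts.

Throughout, $\alpha,\epsilon>0$ and $3\epsilon\le\beta\le1/2$. We write $\eta=\epsilon/\alpha$ and $\gamma=4\epsilon+51\eta$.

**Definition 2.** A hierarchy is *stable* if its leaves have at most $m$ points and every internal cluster $A$ satisfies the following:

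- $A$ has at most $k$ children, each with at least $\beta|A|$ points;
- its split has the $(1+\alpha,\epsilon)$-property;
- $|A|\ge1/\epsilon$.

The last condition is a convention that makes $\epsilon|A|$ at least one point. It can always be met by declaring smaller clusters to be leaves and taking $m\ge1/\epsilon$. With this convention, the setting of Zheng *et al.* is covered by $\beta=\gamma$.

**Definition 3.** The *error* of $\widehat{\mathcal T}$ with respect to $\mathcal T^*$ is
$$\max_{C\in\mathcal T^*}\ \min_{\widehat C\in\widehat{\mathcal T}}\ |C\,\triangle\,\widehat C|.$$

In the rest of this section, $\mathcal T^*$ is a stable hierarchy with at least one split.

### 3.1 Structure of a Stable Hierarchy

For each internal cluster $A$, fix an optimal partition with as many parts as $A$ has children, and a best matching of its parts to the children. We use the following notation:

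- $\Phi_A$ is the cost of this partition.
- $w_A(x)$ is the distance from $x$ to the center of its part, so $\Phi_A=\sum_{x\in A}w_A(x)$.
- $M_A$ is the set of points on which the partition disagrees with the true split, so $|M_A|\le\epsilon|A|$.
- $c_C$ is the center of the part matched to the child $C$.
- $\Delta_A>0$ is the smallest distance between two of these centers.

Thus $w_A(x)=d(x,c_C)$ for $x\in C\setminus M_A$. The first lemma uses the reassignment argument of Balcan *et al.* (2013).

**Lemma 1.** *Every internal cluster $A$ satisfies $\Phi_A\le2\eta|A|\Delta_A$.*

*Proof.* Let $e=\lfloor\epsilon|A|\rfloor\ge1$. Each child has at least $3e\ge e+2$ points. Choose children $C,C'$ with $d(c_C,c_{C'})=\Delta_A$. The set $C\setminus(M_A\cup\{c_C\})$ has at least $e+1-|M_A|$ points. Move exactly that many of them to the part of $c_{C'}$. The cost rises by at most $(e+1)\Delta_A\le2\epsilon|A|\Delta_A$.

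Under the original matching, the new partition has $e+1$ disagreements. Any other matching changes the partners of at least two children, so it has at least $2(e+2)-(e+1)>e+1$ disagreements. The new cost therefore exceeds $(1+\alpha)\Phi_A$, which gives $\alpha\Phi_A<2\epsilon|A|\Delta_A$. □

The next lemma is the key step. Above the threshold, a grandchild of $A$ is too large to consist mostly of points that the split of $A$ misplaces. This forces the scales to contract.

**Lemma 2.** *Let $\beta\ge\sqrt\gamma$, and let $A$ be internal. Then*
$$\sum_{C\text{ internal child of }A}|C|\Delta_C\le\frac\beta{25}|A|\Delta_A.\tag{2}$$
*Moreover, $d(c_F,c_C)\le\Delta_A/24$ for every child $C$ of $A$ and every descendant $F$ of $C$.*

*Proof.* For an internal child $C$, put $\rho_C=\sum_Fd(c_F,c_C)$, where $F$ ranges over the children of $C$. The triangle inequality gives $\Delta_C\le\rho_C$.

Each child $F$ of $C$ has at least $(\beta-\epsilon/\beta-\epsilon)|C|$ points outside $M_A\cup M_C$. Every such point $x$ satisfies $d(c_F,c_C)\le w_A(x)+w_C(x)$. Summing over these points and over $F$ gives
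$$(\beta-\epsilon/\beta-\epsilon)|C|\rho_C\le\sum_{x\in C}w_A(x)+\Phi_C.$$
By Lemma 1, $\Phi_C\le2\eta|C|\rho_C$. Since $\beta\le1/2$ and $\beta^2\ge\gamma$,
$$\beta-\frac\epsilon\beta-\epsilon-2\eta\ge\frac{\beta^2-1.5\epsilon-\eta}\beta\ge\frac{50\eta}\beta.$$
Summing over $C$ and applying Lemma 1 to $A$, we obtain
$$\sum_C|C|\rho_C\le\frac\beta{50\eta}\Phi_A\le\frac\beta{25}|A|\Delta_A.$$
This proves (2). As $|C|\ge\beta|A|$, it also gives $\Delta_C\le\rho_C\le\Delta_A/25$. By induction, the $i$th step on the path from $C$ to $F$ moves the center by at most $25^{-i}\Delta_A$. These steps sum to at most $\Delta_A/24$. □

The *bad set* of an internal cluster $A$ is
$$B_A=\bigcup_{C\text{ child of }A}\{x\in C:d(x,c_C)\ge\Delta_A/18\}.$$
For a non-root cluster $C$, with $A$ ranging over its proper ancestors, define
$$B(C)=\bigcup_AB_A,\qquad G(C)=C\setminus B(C),\qquad r(C)=\min_A\Delta_A/9.$$
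Finally, let $n_0=m\beta^{-\lceil\log_{25}(2m)\rceil}$. Note that $n_0\ge2m$.

**Lemma 3.** *Every non-root cluster $C$ satisfies $|B(C)|\le\gamma N/\beta$. If $\beta\ge\sqrt\gamma$, then $|B(C)|\le\gamma m/\beta^2$, and $B(C)=\emptyset$ whenever $|C|>n_0$.*

*Proof.* A point of $B_A\setminus M_A$ has $w_A(x)\ge\Delta_A/18$. By Lemma 1,
$$|B_A|\le(\epsilon+36\eta)|A|.\tag{3}$$
Along a path from the root, each cluster has at most $1-\beta$ times the size of its parent. The sizes therefore sum to at most $N/\beta$, which proves the first claim.

Now let $\beta\ge\sqrt\gamma$. Let $j=j(A)\ge1$ be the number of levels from $A$ to the nearest leaf below it. Then $|A|\le m\beta^{-j}$.

Suppose $j\ge2$. The clusters $P$ that lie $j-1$ levels below $A$ are all internal, and they partition $A$. Let $x\in B_A\cap P$, and let $C'$ be the child of $A$ containing $P$. By Lemma 2, all centers of the optimal partition of $P$ lie within $\Delta_A/24$ of $c_{C'}$. Hence $w_P(x)\ge\Delta_A/18-\Delta_A/24=\Delta_A/72$. Lemma 1 and $j-1$ applications of (2) give
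$$|B_A|\le\frac{72}{\Delta_A}\sum_P\Phi_P\le\frac{144\eta}{\Delta_A}\sum_P|P|\Delta_P\le144\eta\Big(\frac\beta{25}\Big)^{j-1}|A|.\tag{4}$$

The ancestors of $C$ with a given value of $j$ form a chain, so their sizes sum to at most $m\beta^{-j-1}$. Using (3) for $j=1$ and (4) for $j\ge2$,
$$|B(C)|\le\frac m{\beta^2}\Big(\epsilon+36\eta+144\eta\sum_{j\ge2}25^{1-j}\Big)=\frac{(\epsilon+42\eta)m}{\beta^2}\le\frac{\gamma m}{\beta^2}.$$

If $|C|>n_0$, every proper ancestor $A$ has $j(A)-1\ge\lceil\log_{25}(2m)\rceil\ge1$. Then (4) gives
$$|B_A|\le\frac{144\eta m}{\beta\,25^{j-1}}\le\frac{72\eta}\beta\le\frac{72\beta}{51}<1.$$
Hence $B_A=\emptyset$. □

**Lemma 4.** *Let $C$ be a non-root cluster. Any two points of $G(C)$ are within distance $r(C)$. Every point outside $C\cup B(C)$ is farther than $8r(C)$ from every point of $G(C)$.*

*Proof.* For each proper ancestor $A$, the set $G(C)$ lies in one child of $A$ and avoids $B_A$. Its diameter is thus less than $\Delta_A/9$.

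Let $x\in G(C)$ and $z\notin C\cup B(C)$, and let $A$ be the smallest ancestor of $C$ containing $z$. The points $x$ and $z$ lie in different children of $A$, and both avoid $B_A$. Therefore $d(x,z)>8\Delta_A/9\ge8r(C)$. □

### 3.2 Cutting Phase

In Sections 3.2 and 3.3, assume that $1\le E\le N/2$ and that $|B(C)|\le E$ for all non-root $C$. Call a non-root cluster *large* if $|C|>2E$. In that case $|G(C)|>E$.

**Definition 4.** A record $(\ell,X)$ *serves* $C$ if $G(C)\subseteq X$ and $\ell$ is within distance $r(C)$ of some point of $G(C)$.

**Lemma 5.** *Let $C$ be large. Until $C$ is served, $G(C)$ lies in a single piece. Once $C$ is served, so is each of its non-root ancestors.*

*Proof.* Suppose that $G(C)\subseteq X$ and that a gap $R$ separates $x,y\in G(C)$, so that $d(\ell,x)\le R<d(\ell,y)$. Since $|G(C)|>E$, some $z\in G(C)$ has $d(\ell,z)\notin(R/2,2R]$.

- If $d(\ell,z)\le R/2$, then $r(C)\ge d(y,z)>R/2\ge d(\ell,z)$.
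- If $d(\ell,z)>2R$, then $r(C)\ge d(x,z)>R\ge d(\ell,x)$.

In both cases $(\ell,X)$ serves $C$. This proves the first claim.

Now let $(\ell,X)$ serve $C$, and let $A$ be a non-root ancestor that was not served in an earlier round. We have $G(C)\subseteq G(A)$ and $r(C)\le r(A)$. By the first claim, $G(A)$ lies in one piece, which must be $X$. So the record serves $A$. □

**Lemma 6.** *Let $(\ell,X)$ be a record with $\ell\in G(S)$ for a non-root cluster $S$. Then no piece cut from $X$ contains both a point of $G(S)$ and a point outside $S\cup B(S)$.*

*Proof.* By Lemma 4, every point whose distance from $\ell$ lies in $(r(S),4r(S)]$ belongs to $B(S)$. Hence $2r(S)$ is a gap. By the same lemma, this gap separates the two sets. □

**Lemma 7.** *With probability at least $1-\delta$, every large cluster is served within $t$ rounds.*

*Proof.* Fix a large cluster $C$, with path $\mathcal D=A_0\supset\dots\supset A_p=C$. While $C$ is unserved, let $X$ be the piece containing $G(C)$, and put $X^\circ=X\setminus B(C)$. Then $|X^\circ|>E$ and $|X|\le2|X^\circ|$.

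We have $B(S)\subseteq B(C)$ whenever $S$ is one of $A_1,\dots,A_p$ or a sibling of one of them. By Lemmas 5 and 6, a round that leaves $C$ unserved has the following effects.

(a) If $\ell\in X^\circ\cap A_i$, the new $X^\circ$ is contained in $A_i$.

(b) If $\ell\in X^\circ\cap S$ for a sibling $S$ of some $A_i$, the new $X^\circ$ is disjoint from $S$.

Divide the rounds into stages. A stage that starts with $|X^\circ|=n$ ends as soon as $C$ is served or $|X^\circ|<n/g$. Since $N/g^J\le E$, there are at most $J$ stages.

A stage begins with *search rounds*. In each of them, let $i$ be the largest index for which the current piece satisfies $|X^\circ\cap A_i|\ge n/g$. Call the round successful if $\ell\in X^\circ\cap A_i$. Given the past, this has probability at least $1/(2g)$. If the first success has $i=p$, then $C$ is served. Otherwise fix this $i$. From then on, while $C$ is unserved, $X^\circ\subseteq A_i$ by (a), and $|X^\circ\cap A_{i+1}|<n/g$.

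The remaining rounds of the stage are *peeling rounds*. Call one successful if $\ell\in X^\circ$, which has conditional probability at least $1/2$. A success with $\ell\in A_{i+1}$ ends the stage, by (a). Any other success ends the stage or removes one of the at most $k-1$ siblings of $A_{i+1}$, by (b). So a stage has at most one successful search round and at most $k$ successful peeling rounds.

If $C$ is unserved after $t_1+t_2$ rounds, one of two events has occurred:

- there were $t_1$ search rounds with at most $J$ successes among them;
- there were $t_2$ peeling rounds with at most $kJ$ successes among them.

The probabilities of these events are bounded by lower tails of binomial variables with means at least $2J+8L$ and $2kJ+8L$, respectively. A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Hence $C$ is unserved with probability at most $2e^{-L}$.

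The inclusion-minimal large clusters are disjoint, so there are at most $N/(2E)$ of them. All of them are served with probability at least $1-(N/E)e^{-L}=1-\delta$. Lemma 5 covers the other large clusters. □

### 3.3 Linking Phase

**Lemma 8.** *If a large cluster $C$ is served, then some block $\widehat C$ of $\Pi_{2r(C)}$ satisfies $C\,\triangle\,\widehat C\subseteq B(C)$.*

*Proof.* Take $\lambda=2r(C)$. The ball of the serving record contains $G(C)$, so it is heavy. Let $\widehat C$ be its block.

Every heavy ball contains a point outside $B(C)$. The union of two intersecting balls has diameter at most $4\lambda=8r(C)$. By Lemma 4, if one of them meets $G(C)$, then all points of the union outside $B(C)$ lie in $G(C)$. In particular, a heavy ball that intersects a ball meeting $G(C)$ also meets $G(C)$. Induction along chains of intersecting heavy balls gives $\widehat C\setminus B(C)=G(C)$. □

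### 3.4 Main Theoretical Results

**Theorem 1.** *Let $\mathcal T^*$ be a stable hierarchy on $N$ points with at least one split. Put $E^*=\gamma m/\beta^2$ if $\beta\ge\sqrt\gamma$, and $E^*=\gamma N/\beta$ otherwise. Let $E^*\le E\le N/2$ and $\delta\in(0,1)$. Algorithm 1 computes*
$$O\Big(kN\Big(1+\log_k\frac N{E\delta}\Big)\Big)$$
*distances, and with probability at least $1-\delta$ both of the following hold.*

1. *Every true cluster with more than $2E$ points differs from some output cluster in at most $E^*$ points. The error of $\widehat{\mathcal T}$ is at most $2E$.*
2. *If $\beta\ge\sqrt\gamma$ and $E\le m$, every true cluster with more than $n_0=m\beta^{-\lceil\log_{25}(2m)\rceil}$ points belongs to $\widehat{\mathcal T}$.*

*Proof.* The parent of a leaf has at least $1/\epsilon$ points, and at most $\min\{N,m/\beta\}$. Hence $E^*\ge1$. The number of distances follows from (1).

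By Lemma 3, $|B(C)|\le E^*\le E$ for every non-root $C$, so Lemmas 7 and 8 apply. With probability at least $1-\delta$, each large $C$ is matched up to a subset of $B(C)$. The root belongs to $\widehat{\mathcal T}$, and a cluster with at most $2E$ points is within $2E$ points of a singleton. This proves item 1.

For item 2, a non-root cluster with more than $n_0\ge2m\ge2E$ points is large, and Lemma 3 gives $B(C)=\emptyset$. □

Taking $E=E^*$ and $\delta=1/N$ gives the bounds in the abstract; the error bound is trivial if $E^*>N/2$. Above the threshold, the error is at most $\epsilon N$ once $N\ge2m/\epsilon$, and its ratio to $N$ tends to zero for fixed $m$. In item 2, siblings have the same value of $r$. A true split whose parts all exceed $n_0$ therefore appears intact in a single partition $\Pi_\lambda$.

## 4 Lower Bounds

### 4.1 Tree Metrics

Let $U$ be a rooted tree whose leaves are at most $N$ points. For $0<\kappa<1/((1+\alpha)N)$ and $x\ne y$, put
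$$d_U(x,y)=\kappa^{1+\operatorname{depth}(\operatorname{lca}(x,y))}.$$
This is an ultrametric. The *natural split* of a set $A$ groups its points by the children of their lowest common ancestor.

**Lemma 9.** *Under $d_U$, a split of $A$ has the $(1+\alpha,\epsilon)$-property if it has as many parts as the natural split and disagrees with it on at most $\epsilon|A|$ points.*

*Proof.* Let $\Delta$ be the distance between different natural parts. The natural split costs at most $N\kappa\Delta<\Delta/(1+\alpha)$. Any other partition with the same number of parts has a part that meets two natural parts, so it costs at least $\Delta$. The natural split is thus the only $(1+\alpha)$-approximation. □

### 4.2 Accuracy

Call an error $e$ *unavoidable* if some dataset carries two stable binary hierarchies such that no hierarchy has error less than $e$ with respect to both. For one of the two targets, any given algorithm then has error at least $e$ with probability at least $1/2$, even if it knows all distances.

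**Theorem 2.** *Let $m\ge1/\epsilon$. Each of the following errors is unavoidable for arbitrarily large $N$:*

1. *$\epsilon N/(64\beta)$, if $\beta\le\sqrt\epsilon/4$;*
2. *$\epsilon m/(512\beta^2)$, if $\beta\le1/16$;*
3. *$cN$ for some $c=c(\epsilon,\beta)>0$, if $\gamma\le1$ and $\beta\le\sqrt\gamma/100$.*

*Proof.* Suppose that the two hierarchies have clusters $H$ and $H'$ for which $H\cap H'$, $H\setminus H'$ and $H'\setminus H$ each contain at least $z$ points. Sets within fewer than $z/2$ points of $H$ and $H'$, respectively, are neither nested nor disjoint. So the error $z/2$ is unavoidable.

In the constructions, giving a point a *twin* means replacing its leaf in the tree by a node with two children, the point and a new one. Exchanging all twins is an isometry. The second hierarchy will be the image of the first under this exchange. Unless stated otherwise, clusters with at least $1/\epsilon$ points are split naturally, and smaller clusters are leaves.

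*Items 1 and 2.* In both cases $\beta\le1/16$; for item 1 this follows from $3\epsilon\le\beta$. Choose powers of two $h,s,y$ with
$$\epsilon h\ge1,\qquad2\beta h\le s<4\beta h,\qquad\epsilon h/2<y\le\epsilon h.$$
Then $y\le s$, and $u=h/(2s)$ is an integer.

Take a perfect binary tree on a set $H$ of $h$ points, and choose $u$ disjoint subtrees with $y$ leaves each. Give their points twins, which form sets $X_1,\dots,X_u$. Take perfect binary trees on further sets $S_1,\dots,S_u$ of $s$ points each. In the tree $U$, these branch off in order from a path that starts at the root and ends at the tree on $H$ and the twins. We have $N=h+u(s+y)\le2h$.

Put $A_i=H\cup\bigcup_{j\ge i}(S_j\cup X_j)$ for $i\le u+1$, so that $A_{u+1}=H$. For $i\le u$, split $A_i$ into $S_i\cup X_i$ and $A_{i+1}$. This differs from the natural split only on $X_i$, and $|X_i|\le\epsilon|A_i|$, so Lemma 9 applies. Both parts have at least $2\beta h\ge\beta N$ points. The natural splits inside $H$, $S_i$ and $X_i$ are halvings.

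The cluster $H$ and its image meet the condition above with $z=uy\le h/2$. The unavoidable error is therefore at least
$$uy/2>\frac{\epsilon h}{32\beta}.\tag{5}$$

It remains to treat the clusters $S_i\cup X_i$. For item 1, let $h$ be arbitrarily large. The natural split $(S_i,X_i)$ satisfies the size condition, because
$$s\ge y>\epsilon h/2\ge8\beta^2h>2\beta s\ge\beta(s+y).$$
Now (5) and $N\le2h$ give the claim.

For item 2, choose $s\in(m/4,m/2]$ and make each $S_i\cup X_i$ a leaf. Then $h>m/(16\beta)\ge1/\epsilon$, and (5) gives the claim. To enlarge $N$, place copies of the instance at the leaves of a perfect binary tree.

*Item 3.* If $\alpha\ge1$, then $\gamma\le55\epsilon$ and item 1 applies. So let $\alpha<1$, in which case $\gamma\le55\epsilon/\alpha$. Choose a power $b$ of $1/2$ in $[2\beta,4\beta)$. Then $b<1/25$ and $4\alpha b^2\le\epsilon/2$. Choose an even $q\ge4$ with $b^{q/2}\le\epsilon/2$, and a power of two $h$ with $b^qh\ge1/\epsilon$.

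Take sets $V_0,\dots,V_q$ with $|V_i|=b^ih$. Each of $V_0,\dots,V_{q-1}$ carries a perfect binary tree, and $V_q$ consists of twins of the points in one subtree of $V_0$. Place $V_i$ at vertex $i\bmod q$ of a $q$-cycle with unit edges. Use the cycle distance between points at different vertices, and the tree metric with a sufficiently small $\kappa$ within a vertex. This is a metric on $N\le2h$ points.

For $i<q$, split $A_i=V_i\cup\dots\cup V_q$ into $V_i$ and $A_{i+1}$, where $A_q=V_q$. Write $v=|V_i|$. Since $|A_i|\le2v$, both parts have at least $bv\ge\beta|A_i|$ points. Centers in $V_i$ and $V_{i+1}$ show that the optimal cost satisfies
$$\Phi\le N\kappa+v\sum_{j\ge2}(j-1)b^j\le2b^2v.$$
A $(1+\alpha)$-approximation thus costs at most $4b^2v<bv$. Its centers must lie at vertices $i$ and $i+1$, since otherwise all of $V_i$ or all of $V_{i+1}$ would pay at least $1$.

Points of $V_i$ are nearer to the first center by at least $1/2$. Points of $V_{i+j}$ with $1\le j\le q/2$ are nearer to the second center by at least $1/2$. Assigning every point to its nearer center cannot bring the cost below $\Phi$. So at most $2\alpha\Phi\le\epsilon v/2$ of these points are assigned to the farther center. The remaining points of $A_i$ number at most $2b^{q/2+1}v\le\epsilon v/2$. Hence the split has the $(1+\alpha,\epsilon)$-property.

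The splits inside each $V_i$ are natural halvings. The cluster $V_0$ and its image give $z=b^qh$, so we may take $c=b^q/4$. □

Item 3 places the threshold for an error independent of $N$ between $\sqrt\gamma/100$ and $\sqrt\gamma$. For fixed $\alpha$ we have $\gamma=\Theta(\epsilon)$. Items 1 and 2 then match the two error bounds of Theorem 1 up to constant factors, in the ranges $\beta\le\sqrt\epsilon/4$ and $\sqrt\gamma\le\beta\le1/16$, respectively.

At $\beta=\gamma$ and $\epsilon\le(4+51/\alpha)^{-2}/16$, item 1 gives the error $N/(64(4+51/\alpha))$. This is the counterexample announced in Section 1. It does not depend on our convention for leaves, because its natural splits can be continued down to singletons.

### 4.3 Number of Distance Calculations

The next proof follows Bastide and Groenland (2023) in using a complete $k$-ary tree and charging each query to one negative answer. Their bound concerns exact reconstruction, whereas we must allow errors.

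**Theorem 3.** *Let $k\ge2$, $h\ge8$ and $\mu$ be integers, and put $N=\mu k^{h+6}$ and $m=3\mu/2$. Assume $\mu\ge\max\{1/\epsilon,12\ln(8N)\}$ and $\beta\le1/(3k)$. Suppose that an algorithm computes at most $Q$ distances and, for every stable hierarchy on $N$ points, has error at most $2m$ with probability at least $1/2$. Then*
$$Q>kNh/50=\Omega\big(kN\log_k(N/m)\big).$$

*Proof.* Give each point an independent uniform label $(\sigma(x),\tau(x))\in[k]^h\times[k]^6$. Let $U$ be the prefix tree of the labels, with each point attached below its label. Let $\mathcal T^*$ consist of the prefix classes.

By the Chernoff bound, with probability at least $1-2Ne^{-\mu/12}\ge3/4$, every label is carried by between $\mu/2$ and $3\mu/2$ points. In that case $\mathcal T^*$ is stable under $d_U$, by Lemma 9. So the algorithm succeeds with probability at least $3/8$. Fix $\tau$ and the random bits so that this remains true over the choice of $\sigma$.

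To answer a query $(x,y)$, test for $i=1,\dots,h$ whether $\sigma(x)$ and $\sigma(y)$ share their prefix of length $i$, and stop at the first "no". Skip any test implied by transitivity from earlier "yes" answers for the same $i$. A run then has at most $Q$ answers "no" and at most $Nh$ answers "yes".

The answer strings of complete runs are prefix-free. Weight "yes" by $p=3/(2k)\le3/4$ and "no" by $1-p$. The weights of the runs sum to at most one, so the number of runs is at most
$$p^{-Nh}(1-p)^{-Q}\le(2k/3)^{Nh}e^{6Q/k}.$$

Each run determines an output with at most $2N$ clusters. If it succeeds for $\sigma$, each of the $k^h$ classes of $\sigma$ is within $2m$ points of an output cluster. Let $W$ be the union of these symmetric differences. Then $|W|\le2mk^h\le N/(10k)$. The chosen output clusters, the set $W$ and the values of $\sigma$ on $W$ together determine $\sigma$. One run therefore succeeds for at most
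$$(2N)^{k^h}\,2^N\,k^{hN/(10k)}\le4^Ne^{0.04Nh}$$
of the $k^{Nh}$ labelings.

If $Q\le kNh/50$, then, using $\ln4\le0.18h$, the success probability is at most
$$(2/3)^{Nh}\,e^{6Q/k}\,4^N\,e^{0.04Nh}\le e^{(-0.40+0.12+0.18+0.04)Nh}<3/8.$$
This is a contradiction. □

When $\sqrt\gamma\le\beta\le1/(3k)$, Theorem 1 with $E=m$ and $\delta=1/2$ attains this bound up to a constant factor.

## 5 Conclusion

We have shown that stability at every split determines a hierarchy up to an error independent of $N$, provided that each child holds a fraction $\sqrt\gamma$ of its parent. This threshold is optimal up to an absolute constant, and $O(kN\log_kN)$ distances suffice for recovery.

Several limitations remain. Below the threshold, our error bound is informative only when $\beta>2\gamma$. Its dependence on $\alpha$ is not shown to be optimal, and for a single split the bound $\epsilon N$ of Voevodski *et al.* (2012) is better. The algorithm needs an upper bound on $E^*$, and we have not tested it on sequence data.
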